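# A Short Inductive Proof of a Regeneration-based Error Bound for Markov Chain Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glynn and Zheng (2025) gave a computable bound on the error made when the stationary distribution of an irreducible positive recurrent Markov chain is approximated on a finite set $A$. They assume that Lyapunov functions are known outside a subset $K$ of $A$, and that a regeneration state $z\in K$ can be reached from the other states of $K$ without leaving $A$. We derive their bound from one induction on the time horizon, whose inductive step consists of two inequalities. The proof needs no excursion decomposition, no Lyapunov comparison theorem, and no preliminary finiteness argument. Our statement includes a term for direct jumps from $z$ out of $A$. This term is absent from the original statement, can be taken to be zero when there are no such jumps, and cannot be omitted in general. We also remove a factor of 2 from the associated weighted total variation bound.

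## 1. Introduction

Consider an irreducible positive recurrent Markov chain $X=(X_n:n\ge 0)$ with transition matrix $P$ on a finite or countably infinite state space $S$, and let the row vector $\pi$ be its stationary distribution. When $S$ is too large for $\pi=\pi P$ to be solved, one keeps a finite set $A$ of states and computes an approximation $\tilde\pi$ supported on $A$. An *a posteriori* error bound uses the output of this computation to control the distance from $\tilde\pi$ to $\pi$.

The study of such approximations began with Seneta (1967). Tweedie (1998) obtained a priori bounds for geometrically ergodic chains. A posteriori bounds were derived by Kuntz et al. (2019) through linear programming, and by Infanger and Glynn (2022) through cycles between visits to a finite set. Kuntz et al. (2021) review the area.

The bound that concerns us is due to Glynn and Zheng (2025). Write $P_x$ and $E_x$ for probability and expectation given $X_0=x$, fix $z\in A$, and let $\tau(z)=\inf\{n\ge1:X_n=z\}$. The classical regenerative formula (Norris 1997, Section 1.7) states that
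$$
\pi=\frac{\mu}{E_z\tau(z)},\qquad\text{where}\quad \mu(y)=E_z\sum_{j=0}^{\tau(z)-1}I(X_j=y). \tag{1}
$$
Their Theorem 1 bounds the expected reward and the expected length of a $z$-cycle from above. It assumes a Lyapunov condition outside a set $K$ with $z\in K\subseteq A$, and that $z$ is accessible within $A$ from each state of $K-\{z\}$. Their Theorem 2 converts these estimates into a weighted total variation bound.

Their proof cuts the cycle at two interlaced sequences of stopping times. It bounds the reward of each piece with the Lyapunov comparison theorem (Meyn and Tweedie 2009, Chapter 14), shows that the number of pieces has a geometric tail, and sums.

The shortest earlier route that we know to cycle bounds of this form is that of Mahdian and Glynn (2025, Theorem 1 and Proposition 2); see also Mahdian et al. (2024, Section 3). It decomposes the expected reward until $\tau(z)$ once at the entrance to $K$ and once at the exit from $A$, and it also applies the comparison theorem. The outcome is an inequality $M\le b+(1-\delta)M$, in which $b$ and $\delta$ are computable and $M$ is the largest such expected reward from a state of $K-\{z\}$. To solve this inequality for $M$, one must know separately that $M$ is finite.

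We keep the majorants that these papers arrive at, one on $A$ and one of the form "Lyapunov function plus constant", but verify them together instead of deriving them in turn. Each supplies the boundary values that the other needs, so one step of the chain preserves the pair. The comparison theorem is itself proved by an induction whose step is one inequality. Adding a second inequality to that step makes both decompositions and the finiteness argument unnecessary; see Proposition 1. Theorem 1 follows by substitution. Under the same hypotheses, an identity for $\pi-\tilde\pi$ gives Theorem 2 without the original factor of 2.

One correction to the original statements is required. They omit the term, denoted $h_i(z)$ below, that accounts for a jump from $z$ directly into $A^c$. (Mahdian et al. (2024) and Mahdian and Glynn (2025) do account for such jumps.) When these jumps are impossible, as in both models studied by Glynn and Zheng, we obtain their theorems as stated. When they are possible, both original statements can fail, and we prove the corrected ones.

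Section 2 contains the proofs. Section 3 works out two examples in closed form, the first of which shows that the correction is necessary.

## 2. The Regenerative Bounds by Induction

Let $z\in K\subseteq A\subseteq S$ with $A$ finite, and write $K'=K-\{z\}$ and $A'=A-\{z\}$. We treat functions as column vectors and measures as row vectors. Fix a reward function $r:S\to\mathbb R_+$, and put
$$
e(x)=1,\qquad p(x)=P(x,z),\qquad s(x)=\sum_{y\in A^c}P(x,y).
$$
For a column vector $w$, we write $\tilde w$ for its restriction to $A'$. We also put $\tilde\nu=(P(z,y):y\in A')$ and $\tilde B=(P(x,y):x,y\in A')$. Since $(\tilde B^n\tilde e)(x)\le P_x(\tau(z)>n)\to0$, the powers of the finite matrix $\tilde B$ tend to zero. Hence
$$
G=(I-\tilde B)^{-1}=\sum_{j=0}^\infty\tilde B^j
$$
exists and is non-negative.

Let $\underline\mu$ be the measure that equals $1$ at $z$, equals $\tilde\nu G$ on $A'$, and vanishes on $A^c$. Set
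$$
\underline\kappa(w)=\underline\mu w=w(z)+\tilde\nu G\tilde w .
$$
The truncation approximation is $\tilde\pi=\underline\mu/\underline\kappa(e)$. We have $\mu(z)=1$, and $(\tilde\nu\tilde B^j)(y)\le P_z(X_{j+1}=y,\ \tau(z)>j+1)$ for $y\in A'$. Summing over $j$ gives
$$
\underline\mu\le\mu. \tag{2}
$$
Thus $\underline\kappa(r)$ and $\underline\kappa(e)$ are lower bounds for $\mu r$ and $\mu e=E_z\tau(z)$. For upper bounds, we use the Lyapunov hypothesis of Glynn and Zheng.

**Assumption 1.** Put $r_1=r$ and $r_2=e$. For $i=1,2$, there are functions $g_i:K^c\to\mathbb R_+$ and $h_i:A\to\mathbb R_+$ satisfying
$$
r_i(x)+\sum_{y\in K^c}P(x,y)g_i(y)\le g_i(x),\qquad x\in K^c, \tag{3}
$$
$$
\sum_{y\in A^c}P(x,y)g_i(y)\le h_i(x),\qquad x\in A. \tag{4}
$$

The following proposition reduces the upper bounds to finitely many inequalities.

**Proposition 1.** *Let Assumption 1 hold and fix $i\in\{1,2\}$. Suppose that $c\in\mathbb R_+$ and $u:A\to\mathbb R_+$ satisfy $u\le c$ on $K'$ and*
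$$
r_i(x)+h_i(x)+c\,s(x)+\sum_{y\in A'}P(x,y)u(y)\le u(x),\qquad x\in A. \tag{5}
$$
*Then $\mu r_i\le u(z)$.*

*Proof.* Let $f_n(x)=E_x\sum_{j=0}^{(\tau(z)\wedge n)-1}r_i(X_j)$. Then $f_0=0$, and conditioning on $X_1$ gives
$$
f_{n+1}(x)=r_i(x)+\sum_{y\ne z}P(x,y)f_n(y),\qquad x\in S.
$$
We show by induction that
$$
f_n\le u\ \text{ on }A\qquad\text{and}\qquad f_n\le c+g_i\ \text{ on }K^c. \tag{6}
$$
This is clear for $n=0$. Suppose that it holds for $n$. For $x\in A$, the inclusion $A^c\subseteq K^c$, together with (4) and (5), yields
$$
f_{n+1}(x)\le r_i(x)+\sum_{y\in A'}P(x,y)u(y)+\sum_{y\in A^c}P(x,y)\bigl(c+g_i(y)\bigr)\le u(x).
$$
For $x\in K^c$, the bound $f_n\le u\le c$ on $K'$, together with (3), yields
$$
f_{n+1}(x)\le r_i(x)+\sum_{y\in K'}P(x,y)\,c+\sum_{y\in K^c}P(x,y)\bigl(c+g_i(y)\bigr)\le c+g_i(x).
$$
This proves (6). By monotone convergence, $\mu r_i=\lim_n f_n(z)\le u(z)$. ∎

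**Remark 1.** Bounding finite-horizon rewards by induction is the standard way to show that an expected cumulative reward lies below every non-negative supersolution; see Norris (1997, Section 4.2). Hartmanns and Kaminski (2020) use this principle to certify guessed bounds in value iteration. Carrying two majorants on the overlapping sets $A$ and $K^c$ is a discrete form of the gluing principle of potential theory (Ransford 1995, Section 2.4). Our contribution is to observe that these familiar ideas suffice for the truncation bound.

It remains to choose $c$ and $u$. Write $\|v\|_{K'}=\max_{x\in K'}|v(x)|$, and define
$$
\beta=P(z,z)+\tilde\nu G\tilde p,\qquad \delta=\min_{x\in K'}(G\tilde p)(x).
$$
If $K'$ is empty, we take $\|v\|_{K'}=0$ and $\delta=1$. The quantity $(G\tilde p)(x)$ is the probability of reaching $z$ from $x$ without leaving $A$, so $\delta>0$ is the accessibility condition of Section 1. Assuming it, put
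$$
c_i=\frac{1}{\delta}\,\|G(\tilde r_i+\tilde h_i)\|_{K'}.
$$

Take $c=c_i$, and let $u$ solve (5) with equality. That is,
$$
\tilde u=G(\tilde r_i+\tilde h_i+c_i\tilde s),\qquad u(z)=r_i(z)+h_i(z)+c_i\,s(z)+\tilde\nu\tilde u,
$$
and in particular $u\ge0$. The rows of $P$ sum to one, so $\tilde s=(I-\tilde B)\tilde e-\tilde p$ and
$$
\tilde u=G(\tilde r_i+\tilde h_i)+c_i(\tilde e-G\tilde p). \tag{7}
$$
On $K'$, the right-hand side is at most $c_i\delta+c_i(1-\delta)=c_i$. Proposition 1 therefore applies. Substituting (7) into the formula for $u(z)$, and using $s(z)+\tilde\nu\tilde e=1-P(z,z)$, we find that
$$
\mu r_i\le u(z)=r_i(z)+h_i(z)+\tilde\nu G(\tilde r_i+\tilde h_i)+(1-\beta)c_i .
$$
This proves the main result.

**Theorem 1.** *If Assumption 1 holds and $\delta>0$, then*
$$
E_z\sum_{j=0}^{\tau(z)-1}r(X_j)\le\tilde\kappa(r):=\underline\kappa(r)+\Delta_1
\qquad\text{and}\qquad
E_z\tau(z)\le\tilde\kappa(e):=\underline\kappa(e)+\Delta_2,
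$$
*where*
$$
\Delta_1=h_1(z)+\tilde\nu(I-\tilde B)^{-1}\tilde h_1+\frac{1-\beta}{\delta}\,\|(I-\tilde B)^{-1}(\tilde r+\tilde h_1)\|_{K'},
$$
$$
\Delta_2=h_2(z)+\tilde\nu(I-\tilde B)^{-1}\tilde h_2+\frac{1-\beta}{\delta}\,\|(I-\tilde B)^{-1}(\tilde e+\tilde h_2)\|_{K'}.
$$

By (1), (2) and Theorem 1, both $\pi r$ and $\tilde\pi r$ lie between $\underline\kappa(r)/\tilde\kappa(e)$ and $\tilde\kappa(r)/\underline\kappa(e)$. We next estimate the weighted total variation distance
$$
\|\pi-\tilde\pi\|_r=\sup\{|\pi w-\tilde\pi w|:|w|\le r\}.
$$
Let $\eta=\mu-\underline\mu$. By (2) and Theorem 1, $\eta$ is a non-negative measure with $\eta r\le\Delta_1$ and $\eta e\le\Delta_2$. Since $\mu=\underline\kappa(e)\tilde\pi+\eta$, formula (1) gives
$$
\pi-\tilde\pi=\frac{\eta}{\underline\kappa(e)+\eta e}-\frac{\eta e}{\underline\kappa(e)+\eta e}\,\tilde\pi .
$$
Apply both sides to a function $w$ with $|w|\le r$. The first term on the right contributes at most $\Delta_1/\underline\kappa(e)$ in absolute value. The second contributes at most $(\tilde\pi r)\Delta_2/\tilde\kappa(e)$, because $t\mapsto t/(\underline\kappa(e)+t)$ is increasing on $\mathbb R_+$. Adding the two contributions gives our second theorem.

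**Theorem 2.** *If Assumption 1 holds and $\delta>0$, then*
$$
\|\pi-\tilde\pi\|_r\le\frac{\Delta_1}{\underline\kappa(e)}+\frac{(\tilde\pi r)\,\Delta_2}{\tilde\kappa(e)}
=\frac{\underline\kappa(r)\Delta_2+\underline\kappa(e)\Delta_1+\Delta_1\Delta_2}{\underline\kappa(e)\,\tilde\kappa(e)} .
$$

**Remark 2.** Glynn and Zheng (2025) define $\Delta_i$ without the summand $h_i(z)$, and their Theorem 2 has an extra factor of 2. The value $h_i(z)$ enters nowhere else in the bounds, so it can always be reset to $\sum_{y\in A^c}P(z,y)g_i(y)$, the least value allowed by (4). If $s(z)=0$, this value is zero. Theorem 1 then coincides with their Theorem 1, and the bound in Theorem 2 is exactly half of theirs.

**Remark 3.** By (7), the requirement $u\le c$ on $K'$ says that $G(\tilde r_i+\tilde h_i)\le c\,G\tilde p$ on $K'$. For non-empty $K'$, both theorems therefore remain true when the last summand $(1-\beta)c_i$ of $\Delta_i$ is replaced by
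$$
(1-\beta)\max_{x\in K'}\frac{(G(\tilde r_i+\tilde h_i))(x)}{(G\tilde p)(x)}.
$$
This quantity is never larger, and it is computed from the same linear systems. A maximal ratio of this kind is used for finite models in the sound value iteration of Quatmann and Katoen (2018).

## 3. Numerical examples

We evaluate the bounds for two models in which the linear systems can be solved by hand.

**1. A Three-State Chain.** Let $S=\{0,1,2\}$, with
$$
P(0,1)=P(0,2)=\tfrac12,\qquad P(2,1)=P(1,0)=1.
$$
Take $z=0$, $K=A=\{0,1\}$ and $r(x)=I(x=2)$. Assumption 1 holds with $g_i(2)=1$, $h_i(0)=1/2$ and $h_i(1)=0$ for $i=1,2$. Here $G=1$, $\tilde\nu=1/2$, $\beta=1/2$ and $\delta=1$, so that
$$
\underline\kappa(r)=0,\qquad \underline\kappa(e)=\tfrac32,\qquad \Delta_1=\tfrac12,\qquad \Delta_2=1.
$$
A cycle is either $0\to1\to0$ or $0\to2\to1\to0$, each with probability $1/2$. Hence $\mu r=1/2$ and $E_0\tau(0)=5/2$, and both inequalities of Theorem 1 are equalities.

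If $h_i(z)$ is dropped from $\Delta_i$, the two upper bounds become $0$ and $2$, and both are false. The total variation bound becomes $0$, with or without a factor of 2, whereas $\|\pi-\tilde\pi\|_r=\pi(2)=1/5$. The term $h_i(z)$ is thus needed in both theorems.

**2. A Reflected Random Walk.** We revisit the second model of Glynn and Zheng (2025), with a smaller set $K$. The state space is $\{0,1,2,\ldots\}$, the reward is $r(x)=x/2$, and
$$
P(0,1)=1,\qquad P(x,x+1)=\tfrac13,\qquad P(x,x-1)=\tfrac23\qquad(x\ge1).
$$
For this chain, $\pi r=3/4$. Take $z=0$, $K=\{0,\ldots,5\}$ and $A=\{0,\ldots,a-1\}$ with $a\ge9$. Since $\sum_yP(x,y)y^2=x^2-2x/3+1$ for $x\ge1$, Assumption 1 holds with $g_i(x)=x^2$ and $h_i=a^2s$. In particular, $h_i(z)=0$.

Put $\epsilon=1/(2^a-1)$ and $\rho(x)=(2^x-1)\epsilon$. Substitution into the linear systems shows that, for $x\in A'$,
$$
(G\tilde s)(x)=\rho(x),\qquad (G\tilde e)(x)=3x-3a\rho(x),\qquad (G\tilde r)(x)=\tfrac34\bigl(x(x+3)-a(a+3)\rho(x)\bigr).
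$$
Consequently $1-\beta=\epsilon$ and $\delta=1-31\epsilon$, while
$$
\underline\kappa(r)=3-\tfrac34a(a+3)\epsilon,\qquad \underline\kappa(e)=4-3a\epsilon,\qquad \Delta_i=(a^2+c_i)\epsilon,
$$
with
$$
c_1=\frac{30+31\epsilon\,a(a-9)/4}{1-31\epsilon},\qquad c_2=\frac{15+31\epsilon\,a(a-3)}{1-31\epsilon}.
$$
The exact error in the mean reward is $\pi r-\tilde\pi r=3a^2\epsilon/(16-12a\epsilon)$, which is a lower bound for $\|\pi-\tilde\pi\|_r$. Table 1 compares it with the upper bound of Theorem 2.

| | $a=10$ | $a=20$ | $a=30$ |
|---|---|---|---|
| $\pi r-\tilde\pi r$ | $1.85\times10^{-2}$ | $7.15\times10^{-5}$ | $1.57\times10^{-7}$ |
| Bound of Theorem 2 | $5.28\times10^{-2}$ | $1.77\times10^{-4}$ | $3.76\times10^{-7}$ |

*Table 1. Error and error bound for the random walk, to three significant digits.*

As $a\to\infty$, the two rows are asymptotic to $\frac{3}{16}a^22^{-a}$ and $\frac{7}{16}a^22^{-a}$. In this example, Theorem 2 is therefore asymptotically within a factor of $7/3$ of the true distance.
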